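# How many effective Hamiltonians does a time-optimal gate need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift $H_0$ and a closed connected group $G\subset SU(n)$ of ideal pulses determine a set of effective Hamiltonians $\operatorname{conv}(\operatorname{Ad}_GH_0)+\mathfrak g$. We ask how many of them must be applied in succession to produce a gate in its minimal time. If $(SU(n),G)$ is a Gelfand pair, then one effective Hamiltonian followed by a pulse suffices, for every drift and every reachable gate. For every other nontrivial pulse group and a generic drift, we construct gates for which no finite number suffices. For these gates, the best error of $k$ steps in the minimal time is exactly of order $k^{-4}$. For qubit networks with identical nonzero couplings and local $X,Y$ controls no genericity is needed: one step suffices if no qubit has two neighbors, and otherwise there are gates obeying the $k^{-4}$ law.

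## 1 Introduction

Consider a closed quantum system
$$
i\dot U=\Big(H_0+\sum_{j=1}^m u_jH_j\Big)U,\qquad U(0)=I,
$$
with traceless Hermitian matrices $H_j$ and unbounded controls. The control Hamiltonians generate a closed connected *pulse group* $G\subset SU(n)$ with Lie algebra $\mathfrak g$. Beschastnyi, Patel and Tinoco [BPT26] study the set of *effective Hamiltonians*
$$
\tilde{\mathcal H}=\operatorname{conv}(\operatorname{Ad}_GH_0)+\mathfrak g,
$$
whose evolutions can be simulated without loss of time. They point out that a reachable gate need not be the exponential of one of them. This leads to the question of the present paper:

<p align="center"><i>How many effective Hamiltonians are needed to produce a gate as fast as possible?</i></p>

When $SU(n)/G$ is a symmetric space, one is enough by the theorem of Khaneja, Brockett and Glaser [KBG01]; see also [HVC02] for two qubits. Simulating that one Hamiltonian may require infinitely many pulses [HNO03], but here it counts as a single step. Outside the symmetric case, particular tasks on Ising chains have been treated with constant fields [KGB02] and with shaped pulses [YGK07]. Recent work on fast Hamiltonian engineering, such as [FKHK26], optimizes the simulation of one constant Hamiltonian.

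There is a related geometric literature. Geodesics are orbits of one-parameter groups on weakly symmetric Riemannian and Finsler spaces [BKV97, Xu18], and so are normal sub-Riemannian geodesics on weakly commutative spaces [Pod22, Theorem 4]. Short paths of this form are also known for quotients of unitarily invariant norms [Lar26]. Our positive result borrows the Poisson commutativity argument of [Pod22]. It needs an additional limiting argument, because our velocity set may have corners and empty interior, and may not contain zero. The main contribution is the negative result with its sharp rate, which concerns one fixed drift.

Let us fix notation and describe the results. As in [BPT26], $\mathfrak{su}(n)$ denotes the traceless Hermitian matrices, with $[A,B]=-i(AB-BA)$ and $\langle A,B\rangle=\operatorname{Tr}(AB)$. Thus $\operatorname{Ad}_{e^{-itA}}=e^{t\operatorname{ad}_A}$.

Let $\mathcal R_T$ be the set of gates $gU(T)$, where $g\in G$, $i\dot U\in\tilde{\mathcal H}U$ and $U(0)=I$. The *minimal time* of a gate is the least $T$ for which it lies in $\mathcal R_T$. By the equivalence theorem of [KBG01] and relaxation, this is its infimal time in the original system. The *$k$-step gates* of duration $T$ form the set
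$$
\Pi_k(T)=\Big\{g\,e^{-it_kH^{(k)}}\cdots e^{-it_1H^{(1)}}:\ g\in G,\ H^{(j)}\in\tilde{\mathcal H},\ t_j\ge0,\ \sum t_j=T\Big\}.
$$
Intermediate pulses add nothing, since $\tilde{\mathcal H}$ is $\operatorname{Ad}_G$-invariant.

**Definition 1.1.** The system obeys the *quartic law* if there are $c,T_0>0$ with the following property. For every $T\in(0,T_0]$ there is a gate $U_T$ of minimal time $T$ such that
$$
\|W-U_T\|+\max(T'-T,0)\ \ge\ \frac{c\,T^5}{k^4}\qquad\text{for all }k\ge1,\ T'\ge0,\ W\in\Pi_k(T'),\tag{1.1}
$$
and, for some constant $C_T$,
$$
\operatorname{dist}(U_T,\Pi_k(T))\le \frac{C_T}{k^4}\qquad\text{for all }k\ge1.\tag{1.2}
$$

Throughout, $K\subset SU(n)$ is a closed connected group containing $G$ whose Lie algebra $\mathfrak k$ contains $H_0$. Recall that $(K,G)$ is a *Gelfand pair* if every irreducible representation of $K$ has at most a one-dimensional space of $G$-fixed vectors.

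**Theorem 1.2.** *If $(K,G)$ is a Gelfand pair, then $\mathcal R_T=\Pi_1(T)$ for every drift $H_0\in\mathfrak k$ and every $T\ge0$.*

**Theorem 1.3.** *Suppose that $(K,G)$ is not a Gelfand pair and that no simple ideal of $\mathfrak k$ commutes with $\mathfrak g$. Then the quartic law holds for all drifts in an open subset of $\mathfrak k$ of full measure.*

For $K=SU(n)$ the second hypothesis says that $G$ is nontrivial. This is needed, since without pulses $\mathcal R_T=\{e^{-iTH_0}\}$. Krämer [Kra79] classified the connected $G$ for which $(SU(n),G)$ is a Gelfand pair, and his list gives the following statement.

**Corollary 1.4.** *Let $G\subset SU(n)$ be a nontrivial pulse group. Then $\mathcal R_T=\Pi_1(T)$ for all drifts and all $T$ if and only if $G$ is conjugate to one of the following:*

1. *$SU(n)$, $SO(n)$, $S(U(p)\times U(q))$ with $p+q=n$, or $Sp(r)$ with $n=2r$;*
2. *$SU(p)\times SU(q)$ with $p+q=n$ and $p\ne q$, or $Sp(r)$ or $Sp(r)\cdot U(1)$ with $n=2r+1$.*

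*For every other nontrivial $G$, the quartic law holds for a generic drift.*

The first line is the symmetric case of [KBG01]. Exactly three further families share its one-step property.

Physical drifts are rarely generic, so we treat the qubit networks of [BPT26] separately. Let $\Gamma$ be a graph on $N$ qubits, let the controls be all $X_j$ and $Y_j$, and let
$$
H_0=\omega\sum_jZ_j+\sum_{j\sim l}(\beta X_jX_l+\gamma Y_jY_l+\delta Z_jZ_l),\qquad(\beta,\gamma,\delta)\ne0.\tag{1.3}
$$

**Theorem 1.5.** *For the network (1.3), with any $\omega$ and any nonzero coupling:*

1. *if every vertex of $\Gamma$ has degree at most one, then $\mathcal R_T=\Pi_1(T)$ for all $T$;*
2. *otherwise, the quartic law holds.*

The first part is again a symmetric case. The second says that as soon as one qubit has two neighbors, every finite schedule of effective Hamiltonians is strictly suboptimal for some gates. A $k$-step schedule for these gates must lose at least order $k^{-4}$ in time or in accuracy.

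**Remark 1.6.** The upper bound (1.2) is proved for the gates $U_T$, not for all reachable gates. We also do not classify the exceptional drifts in Theorem 1.3.

Section 2 proves Theorem 1.2. Section 3 gives a sufficient condition for the quartic law that applies to an individual drift. Section 4 verifies it for generic drifts and for networks. A lemma on root vectors is proved in the appendix.

## 2 The pulse frame and Gelfand pairs

Write $\mathfrak k=\mathfrak g\oplus\mathfrak m$ orthogonally, so that $[\mathfrak g,\mathfrak m]\subset\mathfrak m$. Let $H$ be the $\mathfrak m$-component of $H_0$ and put $\mathcal O=\operatorname{conv}(\operatorname{Ad}_GH)$. Then $\tilde{\mathcal H}=\mathcal O+\mathfrak g$. We work with the system
$$
i\dot V=A(t)V,\qquad V(0)=I.\tag{2.1}
$$
Its endpoint is continuous for the weak-$*$ topology on bounded sets of controls. A *rotating arc* is a control of the form $t\mapsto\operatorname{Ad}_{e^{it\eta}}B$ with $\eta\in\mathfrak g$.

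**Lemma 2.1.** *The set $\mathcal R_T$ consists of the gates $gV(T)$ with $g\in G$ and $A(t)\in\mathcal O$. The set $\Pi_k(T)$ is obtained by requiring in addition that $A$ consist of at most $k$ rotating arcs.*

*Proof.* Suppose $i\dot U=(B(t)+\eta(t))U$ with $B(t)\in\mathcal O$ and $\eta(t)\in\mathfrak g$. Solve $i\dot g=\eta g$, $g(0)=I$. Then $V=g^\dagger U$ solves (2.1) with $A=\operatorname{Ad}_{g^\dagger}B$. This is a rotating arc wherever $B$ and $\eta$ are constant. Conversely, a rotating arc of duration $\ell$ starting at $B$ has propagator $e^{i\ell\eta}e^{-i\ell(B+\eta)}$, and pulses can be moved to the left. ∎

The next lemma allows the rotation frequency to be unbounded.

**Lemma 2.2.** *Let $B_j\in\mathfrak m$ converge to $B\in\mathcal O$, and let $\eta_j\in\mathfrak g$ be arbitrary. A subsequence of the arcs $\operatorname{Ad}_{e^{it\eta_j}}B_j$ converges weakly-$*$ on $[0,T]$ to a rotating arc in $\mathcal O$.*

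*Proof.* After passing to a subsequence and conjugating by a convergent sequence in $G$, all $\eta_j$ lie in one maximal abelian subalgebra of $\mathfrak g$. Decomposing into its weights gives
$$
\operatorname{Ad}_{e^{it\eta_j}}B_j=\sum_\chi e^{it\chi(\eta_j)}(B_j)_\chi .
$$
We may assume that each sequence $|\chi(\eta_j)|$ is bounded or tends to infinity. Let $\mathfrak b$ be the common kernel of the bounded weights. The component of $\eta_j$ orthogonal to $\mathfrak b$ is bounded, so we may assume that it converges to some $\eta$. In particular, the bounded weights are exactly those vanishing on $\mathfrak b$.

By the Riemann–Lebesgue lemma the arcs converge to $\operatorname{Ad}_{e^{it\eta}}\bar B$, where $\bar B=\sum_{\chi|_{\mathfrak b}=0}B_\chi$. This is the average of $B$ over the torus generated by $\mathfrak b$, so $\bar B\in\mathcal O$. ∎

We use one classical characterization [GS84, Vin01]. For compact connected groups, $(K,G)$ is a Gelfand pair if and only if the $K$-invariant functions on $T^*(K/G)$ that are polynomial on the fibers Poisson commute. Explicitly,
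$$
\langle P,[\nabla p_1(P),\nabla p_2(P)]\rangle=0\quad\text{for all }P\in\mathfrak m\text{ and all }p_1,p_2\in\mathbb R[\mathfrak m]^G.\tag{2.2}
$$
By polynomial approximation and averaging over $G$, this identity extends to invariant $C^1$ functions.

*Proof of Theorem 1.2.* Let $T>0$ and $U\in\mathcal R_T$. Take $\varepsilon>0$ with $\varepsilon\|H\|^2<1$, and put
$$
L(A)=\operatorname{dist}(A,\mathcal O)^2+\varepsilon\|A\|^2,\qquad \mathcal B=\{A\in\mathfrak m:\|A\|\le\|H\|+1\}.
$$
Minimize $\int_0^TL(A)\,dt$ over controls in $\mathcal B$ with $V(T)\in GU$. A minimizer exists by weak-$*$ compactness and convexity. By Lemma 2.1, its cost is at most $\varepsilon T\|H\|^2<T$.

The maximum principle [AS04] gives $\lambda\in\{0,1\}$ and $P(t)\in\mathfrak k$, not both zero, such that
$$
\dot P=[A,P],\qquad P(T)\in\mathfrak m,
$$
and $A(t)$ maximizes $\langle P(t),\cdot\rangle-\lambda L$ on $\mathcal B$. Since $L$ and $\mathcal B$ are invariant, maximality along the orbit of $A(t)$ gives $[A,P]\perp\mathfrak g$. Hence $P(t)\in\mathfrak m$ for all $t$. If $\lambda=0$, then $A(t)\in\partial\mathcal B$ and the cost is at least $T$, which is impossible. Therefore
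$$
A=\nabla f(P),\qquad f(P)=\max_{A\in\mathcal B}\big(\langle P,A\rangle-L(A)\big).
$$
The function $f$ is invariant, and $\nabla f$ is Lipschitz because $L$ is strongly convex.

By (2.2), all invariant polynomials are constant along $P(t)$. They separate orbits, so $P(t)$ stays in one orbit, and $\dot P(0)=-[\eta,P(0)]$ for some $\eta\in\mathfrak g$. By equivariance, $\operatorname{Ad}_{e^{it\eta}}P(0)$ also solves $\dot P=[\nabla f(P),P]$, so it equals $P(t)$. Thus $A$ is a rotating arc.

Consequently $L(A(t))$ is constant, and $\operatorname{dist}(A(0),\mathcal O)^2\le\varepsilon\|H\|^2$. Let $\varepsilon\to0$. Lemma 2.2 gives a rotating arc in $\mathcal O$ with endpoint in $GU$. Hence $U\in\Pi_1(T)$. ∎

## 3 Singular controls and the quartic law

Let $G_H$ be the stabilizer of $H$, let $\mathfrak q$ be the orthogonal complement of its Lie algebra $\mathfrak g_H$ in $\mathfrak g$, and let
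$$
\nu_H=\{Q\in\mathfrak m:Q\perp[\mathfrak g,H]\}
$$
be the normal space of the orbit. Note that $Q\in\nu_H$ if and only if $H\in\nu_Q$.

For $Q\in\nu_H$, the form
$$
b_Q(\eta,\zeta)=\langle Q,[\eta,[\zeta,H]]\rangle
$$
on $\mathfrak g$ is symmetric by the Jacobi identity, and its kernel contains $\mathfrak g_H$. Let $\mathcal D_H$ be the set of $Q\in\nu_H$ for which $b_Q$ is negative definite on $\mathfrak q$. This set is open and convex. It contains $H$, because $b_H(\eta,\eta)=-\|[\eta,H]\|^2$.

For $Q\in\mathcal D_H$ there is a unique $\xi(Q)\in\mathfrak q$ such that, for all $\eta\in\mathfrak g$,
$$
\langle Q,[H+\xi(Q),[\eta,H]]\rangle=0,\qquad\text{that is,}\qquad b_Q(\xi(Q),\eta)=\langle Q,\operatorname{ad}_H^2\eta\rangle.\tag{3.1}
$$
This is the usual singular feedback of optimal control. It is analytic and $G_H$-equivariant. The equation
$$
\dot Q=[H+\xi(Q),Q]\tag{3.2}
$$
defines a vector field on $\mathcal D_H$. Indeed, its right side is orthogonal to $\mathfrak g$ because $Q\in\nu_H$, and to $[\mathfrak g,H]$ by (3.1).

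**Definition 3.1.** We call $H$ *steady* if $\xi(Q(t))$ stays in one $G_H$-orbit along every solution of (3.2) in $\mathcal D_H$.

**Proposition 3.2.** *If $H$ is not steady, then the system obeys the quartic law.*

*Proof.* In Steps 1–4, the positive constants $c,C$ are independent of $T$, $T'$ and $k$.

*Step 1: the gates.* On a small invariant tubular neighborhood $\mathcal N\subset\mathfrak m$ of $\operatorname{Ad}_GH$, the nearest point $a(P)$ of the orbit depends smoothly on $P$. For every $B$ in the orbit we have $\langle a,a-B\rangle=\frac12\|a-B\|^2$. Since $P-a$ is normal to a compact submanifold, we also have $|\langle P-a,a-B\rangle|\le C\|P-a\|\|a-B\|^2$. After shrinking $\mathcal N$,
$$
\langle P,a(P)-B\rangle\ge\tfrac14\|a(P)-B\|^2\qquad(P\in\mathcal N,\ B\in\operatorname{Ad}_GH).\tag{3.3}
$$
The support function of $\mathcal O$ on $\mathcal N$ is therefore $h(P)=\langle P,a(P)\rangle$. It is smooth, $\nabla h=a$, and we may assume $c\le h\le C$.

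The map $\xi\mapsto[H,\xi]$ is injective on $\mathfrak q$ and $G_H$-equivariant. As $H$ is not steady, there is a $G_H$-invariant polynomial $p$ on $\mathfrak m$ such that $p([H,\xi(Q)])$ is not a first integral of (3.2). By analyticity, we can choose a solution $Q(t)$ starting arbitrarily near $H$ for which $\xi(t)=\xi(Q(t))$ satisfies
$$
\tfrac{d}{dt}\big|_{t=0}\,p([H,\xi(t)])\ne0.\tag{3.4}
$$
Then $a(Q(t))=H$ for small $t$. Solve $i\dot g=\xi(t)g$, $g(0)=I$, and put
$$
A_*=\operatorname{Ad}_{g^\dagger}H,\qquad P_*=\operatorname{Ad}_{g^\dagger}Q.
$$
These satisfy $A_*=\nabla h(P_*)$ and $\dot P_*=[A_*,P_*]$. Let $V_*$ be the solution of (2.1) with control $A_*$, and define $U_T=V_*(T)$.

*Step 2: a calibration.* We use the classical method of fields of extremals [AS04]. The pair $(V_*,P_*)$ represents a trajectory of the smooth Hamiltonian $h$ on an open subset of $T^*(G\backslash K)$. The method of characteristics gives a smooth function $\varphi(t,V)$ near $\{0\}\times G$, invariant under left multiplication by $G$, such that
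$$
\partial_t\varphi+h(P(t,V))=0,\qquad P(t,V_*(t))=P_*(t).
$$
Here $P(t,V)\in\mathcal N$ is the right-trivialized gradient of $\varphi$. In particular, $\varphi(t,V_*(t))$ is constant.

Choose $T_0\le1$ so small that all trajectories with controls in $\mathcal O$ stay in a compact part of the domain of $\varphi$ until time $2T_0$. Let $T\le T_0$ and $T'\le2T_0$. Let $V$ be such a trajectory and $W\in GV(T')$. Writing $P=P(t,V(t))$, we have
$$
\Delta:=\int_0^{T'}\langle P,a(P)-A(t)\rangle\,dt=\varphi(0,I)-\varphi(T',W)=\varphi(T,U_T)-\varphi(T',W).
$$
Consequently
$$
0\le\Delta\le\int_T^{T'}h(P(t,U_T))\,dt+C\|W-U_T\|.\tag{3.5}
$$
Taking $W=U_T$ shows that the minimal time of $U_T$ is $T$.

Inequality (3.5) also gives (1.1) for $T'<T/2$, and (1.1) is trivial for $T'>2T$. It remains to show that $\Delta\ge cT'^5k^{-4}$ whenever $A$ consists of at most $k$ rotating arcs.

*Step 3: distance from a rotating arc.* We claim that, if $T_0$ is small, every rotating arc $B(t)$ in the orbit $\operatorname{Ad}_GH$ satisfies
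$$
\int_{\mathcal I}\|B(t)-A_*(t)\|^2dt\ge c|\mathcal I|^5\tag{3.6}
$$
on every interval $\mathcal I\subset[0,2T_0]$. The constant does not depend on the rotation frequency.

Multiply $p$ by a radial cutoff, so that it has compact support and (3.4) still holds. For $B,B'$ in the orbit and $s>0$ define
$$
p_s(B,B')=p\Big(\frac{\operatorname{Ad}_{u^\dagger}B'-H}{s}\Big),\qquad\text{where }B=\operatorname{Ad}_uH,\ u\in G.
$$
This does not depend on the choice of $u$. It is invariant under simultaneous conjugation of $B,B'$ by $G$, and it is Lipschitz with constant $C/s$. By invariance, $p_s(B(t),B(t+s))$ is independent of $t$ along any rotating arc.

On the other hand,
$$
\Psi(t,s):=p_s(A_*(t),A_*(t+s))=p\Big(\operatorname{Ad}_{g(t)}\frac{A_*(t+s)-A_*(t)}{s}\Big)
$$
extends smoothly to $s=0$, with $\Psi(t,0)=p([H,\xi(t)])$. By (3.4), $|\Psi(t+s,s)-\Psi(t,s)|\ge cs$ for small $t,s$. Comparing the two curves gives
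$$
\sum_{r=0}^2\|B(t+rs)-A_*(t+rs)\|\ge cs^2.
$$
Take $s=|\mathcal I|/3$, square, and integrate over the first third of $\mathcal I$. This proves (3.6).

*Step 4: the lower bound.* Let $A$ be a rotating arc in $\mathcal O$ on each interval $\mathcal I_1,\dots,\mathcal I_k$ of a partition of $[0,T']$. On $\mathcal I_j$ it is a finite convex combination $\sum_r\mu_{jr}B_{jr}(t)$ of rotating arcs in the orbit. By (3.3),
$$
\sum_{j,r}\mu_{jr}\int_{\mathcal I_j}\|B_{jr}(t)-a(P(t,V(t)))\|^2dt\le4\Delta.\tag{3.7}
$$
By convexity, the $L^2$ distance between $A$ and $a(P(t,V(t)))$ is at most $2\sqrt\Delta$.

The curve $V_*$ solves the smooth equation $i\dot V_*=a(P(t,V_*))V_*$. Gronwall's inequality therefore gives $\|V-V_*\|_\infty\le C\sqrt\Delta$. We may thus replace $a(P(t,V(t)))$ by $A_*(t)$ in (3.7), at the price of replacing $4\Delta$ by $C\Delta$. Now (3.6) yields
$$
C\Delta\ge c\sum_j|\mathcal I_j|^5\ge c\,T'^5k^{-4}.
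$$
Together with (3.5), this proves (1.1).

*Step 5: the upper bound.* Fix $T$; constants may now depend on it. For $y\in C([0,T],\mathfrak g)$, let $V_y$ be the trajectory with control $\operatorname{Ad}_{g^\dagger e^{-iy}}H$. Its endpoint depends smoothly on $y$, so
$$
V_y(T)=U_T+\Lambda y+O(\|y\|_\infty^2),
$$
where $\Lambda$ is a bounded linear map with finite-dimensional range. Choose a finite-dimensional space $\mathcal F$ of smooth functions that $\Lambda$ maps isomorphically onto its range.

For $y$ in a small fixed ball of $\mathcal F$ and large $k$, interpolate the curve $g^\dagger e^{-iy}$ at the times $jT/k$ by shortest geodesics of $G$. The interpolant has the form $g^\dagger e^{-i(y+r_k(y))}$, where $r_k$ is continuous and $\|r_k(y)\|_\infty\le Ck^{-2}$. By Brouwer's theorem, the equation
$$
y=-(\Lambda|_{\mathcal F})^{-1}\Lambda r_k(y)
$$
has a solution of norm $O(k^{-2})$. Then $z=y+r_k(y)$ satisfies $\Lambda z=0$ and $\|z\|_\infty=O(k^{-2})$, so $V_z(T)=U_T+O(k^{-4})$.

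Geodesics of $G$ are translates of one-parameter subgroups. Hence the control of $V_z$ consists of $k$ rotating arcs, and $V_z(T)\in\Pi_k(T)$. This proves (1.2), after enlarging $C_T$ to cover small $k$. ∎

## 4 Applications

### 4.1 Generic drifts

In this subsection we prove Theorem 1.3. Failure of (2.2) makes the covector $Q(t)$ move. The difficulty is that many covectors give the same control, so this motion need not be visible in $\xi$. The following lemma, proved in the appendix, will exclude that possibility for generic drifts. We write $\mathfrak k_P$ for the centralizer of $P$ in $\mathfrak k$.

**Lemma 4.1.** *Let $\Omega\subset\mathfrak m$ be a nonempty open set on which $\dim\mathfrak k_P$ is constant. Suppose that for every $P\in\Omega$ and every Cartan subalgebra $\mathfrak t\ni P$ of $\mathfrak k$, there is a root $\alpha$ with $\alpha(P)\ne0$ whose root space lies in $\mathfrak m_{\mathbb C}$. Then some simple ideal of $\mathfrak k$ commutes with $\mathfrak g$.*

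We also need standard facts about principal orbits [Bre72, Chapter IV]. Since $G$ is connected, the principal points form a connected open set $\mathfrak m_{\rm pr}\subset\mathfrak m$ of full measure. If $P$ is principal, then $G_P$ fixes $\nu_P$ pointwise, and all $H\in\nu_P$ near $P$ have stabilizer $G_P$.

*Proof of Theorem 1.3.* The set
$$
\mathcal E=\{(H,Q):H\in\mathfrak m_{\rm pr},\ Q\in\mathcal D_H\}
$$
is an open subset of an analytic vector bundle. It is connected, because its fibers are convex and contain the section $Q=H$. The feedback $\xi(H,Q)$ is analytic on $\mathcal E$, and by equivariance it is fixed by $G_H$.

Let $\Phi(H,Q)$ be the derivative of $\xi$ along (3.2). A principal $H$ is steady exactly when $\Phi(H,\cdot)\equiv0$. If $\Phi\not\equiv0$, its zero set is closed and has measure zero. The principal $H$ that are not steady then form an open set of full measure, and Proposition 3.2 completes the proof.

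Suppose instead that $\Phi\equiv0$. The solutions of (3.2) are then $e^{t\operatorname{ad}_{H+\xi}}Q$ with $\xi$ constant. They lie in $\mathfrak m$, so
$$
\operatorname{ad}_{H+\xi(H,Q)}^{\,j}Q\in\mathfrak m\qquad\text{for all }j\ge0,\ (H,Q)\in\mathcal E.\tag{4.1}
$$
Choose $p_1,p_2$ violating (2.2). Let $\Omega$ be the nonempty open set of principal $P$ at which the left side of (2.2) is nonzero and $\dim\mathfrak k_P$ takes its least value on $\mathfrak m$. We verify the hypothesis of Lemma 4.1.

Fix $P\in\Omega$ and a Cartan subalgebra $\mathfrak t\ni P$. Put $R=\nabla p_1(P)\in\nu_P$. The vector $\nabla p_2(P)$ is orthogonal to $[\mathfrak g,P]$ but not to $[R,P]$. Thus
$$
[R,P]\notin[\mathfrak g,P].\tag{4.2}
$$

Choose $J\in\mathfrak t$ near $P$ on which the roots take distinct nonzero values, and let $H$ be its $\mathfrak m$-component. Since $[J,P]=0$, we have $H\in\nu_P$. For small $s$, the point $H_s=H+sR$ lies in $\nu_P$ and is near $P$. Hence $G_{H_s}=G_P$ and $(H_s,P)\in\mathcal E$. Write $\xi_s=\xi(H_s,P)$.

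Because $[J,P]=0$, the element $J-H\in\mathfrak g$ satisfies equation (3.1) with $Q=P$. Hence $J=H+\xi_0+\zeta$ with $\zeta\in\mathfrak g_P$. Set
$$
J_s=H_s+\xi_s+\zeta .
$$
The element $\zeta$ commutes with $P$, $H_s$ and $\xi_s$. By (4.1), all $\operatorname{ad}_{J_s}^jP$ therefore lie in $\mathfrak m$. It follows that the component of
$$
w_s=[J_s,P]=s[R,P]+[\xi_s-\xi_0,P]
$$
in each eigenspace of $\operatorname{ad}_{J_s}$ lies in $\mathfrak m_{\mathbb C}$.

By (4.2), $w_s\ne0$ for $s\ne0$. Along a sequence $s\to0$, the vectors $w_s/\|w_s\|$ converge to a unit vector in $[\mathfrak k,P]$. This limit has a nonzero component in some root space with $\alpha(P)\ne0$. The nonzero eigenvalues of $\operatorname{ad}_J$ are simple, so that root space is the limit of eigenlines of $\operatorname{ad}_{J_s}$. These lines eventually contain a nonzero component of $w_s$, so they lie in $\mathfrak m_{\mathbb C}$, and so does their limit.

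Lemma 4.1 now contradicts the assumption on the simple ideals of $\mathfrak k$. ∎

### 4.2 Qubit networks with $X,Y$ controls

We now prove Theorem 1.5. Here $\mathfrak g=\bigoplus_j\mathfrak{su}(2)_j$, and $H$ is the coupling part of (1.3).

Suppose first that all degrees are at most one. Let $K$ be generated by a copy of $SU(4)$ for each edge and a copy of $SU(2)$ for each isolated vertex. Then $[\mathfrak m,\mathfrak m]\subset\mathfrak g$, so (2.2) holds and Theorem 1.2 applies.

Otherwise take $K=SU(2^N)$ and label the vertices so that $1\sim2\sim3$. After a cyclic permutation of the axes we may assume $\delta\ne0$. By Proposition 3.2, it is enough to show that $H$ is not steady. Suppose that it is.

The *length* of a Pauli string is its number of non-identity factors. Brackets with $\mathfrak g$ preserve length. Conjugations by $X^{\otimes N}$, $Y^{\otimes N}$ and $Z^{\otimes N}$ generate a Klein four-group $\mathcal K\subset\operatorname{Ad}_{G_H}$. Under $\mathcal K$, the space $\mathfrak g$ splits into three isotypic components, none of them trivial. One of them is the abelian algebra $\mathfrak a=\operatorname{span}\{X_1,\dots,X_N\}$.

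Consider
$$
Q=H+Q_1+Q_0,\qquad Q_1=Z_1X_2Z_3,
$$
where $Q_0$ is any $\mathcal K$-invariant combination of strings of length three. Both $[\mathfrak g,H]$ and $[\mathfrak g,[\mathfrak g,H]]$ contain only strings of length two. Hence $Q\in\nu_H$ and $b_Q=b_H$, so $Q\in\mathcal D_H$.

The space $\operatorname{ad}_H^2\mathfrak g$ is orthogonal to all $\mathcal K$-invariant vectors. Thus (3.1) becomes
$$
b_H(\xi,\eta)=\langle Q_1,\operatorname{ad}_H^2\eta\rangle\qquad(\eta\in\mathfrak g).
$$
So $\xi=\xi(Q)$ is independent of $Q_0$. It lies in $\mathfrak a$, since $Q_1$ has the same $\mathcal K$-type as $\mathfrak a$.

In $\operatorname{ad}_H^2X_2$, the string $Q_1$ arises only by applying $\delta Z_1Z_2$ and $\delta Z_2Z_3$ in either order. An edge $1\sim3$ does not contribute, because a bracket that extends a string along that edge leaves different letters at its two ends. The coefficient of $Q_1$ is therefore $-8\delta^2\ne0$. Hence $\xi\ne0$, and
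$$
\langle Q_1,\operatorname{ad}_H^2\xi\rangle=b_H(\xi,\xi)\ne0.\tag{4.3}
$$

The norm of each single-qubit component of $\xi$ is $G_H$-invariant, so by steadiness it is constant along (3.2). At $t=0$ these components are multiples of the $X_j$, and those that vanish remain zero. Thus $\dot\xi(0)\perp\mathfrak a$. Different $\mathcal K$-types are $b_H$-orthogonal, so differentiating (3.1) gives
$$
0=b_H(\dot\xi(0),\eta)=\langle Q,\operatorname{ad}_{H+\xi}^2[\eta,H]\rangle\qquad(\eta\in\mathfrak a).
$$
This holds for every $Q_0$. Hence the $\mathcal K$-invariant part of $\operatorname{ad}_{H+\xi}^2[\eta,H]$ has no component of length three. That invariant part is
$$
(\operatorname{ad}_H\operatorname{ad}_\xi+\operatorname{ad}_\xi\operatorname{ad}_H)[\eta,H]=-\tfrac12\big([\eta,\operatorname{ad}_H^2\xi]+3[\xi,\operatorname{ad}_H^2\eta]\big),
$$
where we used the Leibniz rule and $\operatorname{ad}_H^2[\xi,\eta]=0$.

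Let $w(\eta)$ be the length-three part of $\operatorname{ad}_H^2\eta$, and let $w_\chi(\eta)$ be its components in the weight spaces of $\mathfrak a$. We have shown that
$$
\chi(\eta)\,w_\chi(\xi)+3\chi(\xi)\,w_\chi(\eta)=0\qquad(\eta\in\mathfrak a).
$$
Let $\chi\ne0$. If $\chi(\xi)\ne0$, take $\eta=\xi$. If $\chi(\xi)=0$, take any $\eta$ with $\chi(\eta)\ne0$. In both cases $w_\chi(\xi)=0$. Thus $w(\xi)$ commutes with $\mathfrak a$, and so it is orthogonal to $Q_1=\frac12[X_1,Y_1X_2Z_3]$. This contradicts (4.3) and proves Theorem 1.5. ∎

## Appendix A: Proof of Lemma 4.1

Here it is convenient to use the ordinary commutator $D_AB=AB-BA$ on $\mathfrak k_{\mathbb C}$ and the Hermitian product $(A,B)=\operatorname{Tr}(A^\dagger B)$. Then roots are real on Cartan subalgebras of $\mathfrak k$, and $D_A^*=D_{A^\dagger}$.

Fix a Cartan subalgebra $\mathfrak t_0$ with root vectors $E_\alpha$, and put
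$$
M=\{(P,u)\in\Omega\times K:\operatorname{Ad}_u^{-1}P\in\mathfrak t_0\}.
$$
The set of roots vanishing on $\operatorname{Ad}_u^{-1}P$ has constant size, so it is locally constant on $M$. Hence the finitely many sets
$$
M_\alpha=\{(P,u)\in M:\alpha(\operatorname{Ad}_u^{-1}P)\ne0,\ \operatorname{Ad}_uE_\alpha\in\mathfrak m_{\mathbb C}\}
$$
are closed in $M$. By hypothesis they cover $M$, so one of them has nonempty interior.

Let $(P,u)$ be any interior point of this $M_\alpha$. Put
$$
\mathfrak t=\operatorname{Ad}_u\mathfrak t_0,\qquad E=\operatorname{Ad}_uE_\alpha,\qquad\mathfrak z=\{Z\in\mathfrak k:[Z,P]\in\mathfrak m+\mathfrak t\},
$$
and transport the roots to $\mathfrak t$. Normalize $E_\alpha$ so that $S=D_EE^\dagger\in\mathfrak t$ satisfies $\alpha(S)=2$.

*Step 1: variations in $M$.* We show that for every $Z\in\mathfrak z$ there is a curve in $M$ through $(P,u)$ along which $E$ has derivative $[Z,E]$.

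Choose $B\in\mathfrak m$ with $B-[Z,P]\in\mathfrak t$. By the inverse function theorem, for small $r$,
$$
P+rB=e^{\operatorname{ad}_{Z(r)}}P(r),\qquad Z(r)\in\mathfrak k_P^\perp,\quad P(r)\in\mathfrak k_P,
$$
with $Z(0)=0$ and $P(0)=P$. The centralizer of $P(r)$ is contained in $\mathfrak k_P$ and has the same dimension. So $P(r)$ is central in $\mathfrak k_P$, and in particular it lies in $\mathfrak t$.

Differentiating at $r=0$ gives $[Z-Z'(0),P]\in\mathfrak t\cap[\mathfrak k,P]=\{0\}$. Thus $Z_0=Z-Z'(0)$ lies in $\mathfrak k_P$, and the required curve is $(P+rB,\ e^{-iZ(r)}e^{-irZ_0}u)$.

This curve stays in $M_\alpha$ for small $r$, so
$$
D_E\,\mathfrak z_{\mathbb C}\subset\mathfrak m_{\mathbb C}.\tag{A.1}
$$

*Step 2: a copy of $\mathfrak{su}(2)$ in $\mathfrak m$.* The vector $E^\dagger\in\mathfrak m_{\mathbb C}$ is an eigenvector of $D_P$, so $E^\dagger\in\mathfrak z_{\mathbb C}$. By (A.1), $S\in\mathfrak m$. Therefore
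$$
\mathfrak s=\operatorname{span}\{S,\ E+E^\dagger,\ i(E-E^\dagger)\}\subset\mathfrak m .
$$
Let $L$ be the corresponding compact connected subgroup. The element $P-\frac12\alpha(P)S\in\mathfrak m$ commutes with $\mathfrak s$, so $\operatorname{Ad}_l(P+rS)\in\mathfrak m$ for all $l\in L$ and all real $r$. For $l$ near $I$ and small $r$, the points
$$
(\operatorname{Ad}_l(P+rS),\ lu)\tag{A.2}
$$
are thus again interior points of $M_\alpha$.

*Step 3: $\mathfrak s$ commutes with $\mathfrak g$.* Let $\eta\in\mathfrak g$ and $F=D_E\eta$. By (A.1) and invariance of the trace, $\operatorname{Tr}(FZ)=0$ for all $Z\in\mathfrak z$. Since $\mathfrak z^\perp=[P,\mathfrak g\cap\mathfrak t^\perp]$, we can write $F=D_P\eta'$ with $\eta'\in\mathfrak g_{\mathbb C}$.

On the other hand $F\in\mathfrak m_{\mathbb C}$, because $E\in\mathfrak m_{\mathbb C}$. So $(F,\eta')=0$. In terms of root components, $F_\beta\ne0$ implies $\beta(P)\ne0$, and
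$$
\sum_{F_\beta\ne0}\frac{\|F_\beta\|^2}{\beta(P)}=0.
$$
The same argument at the points (A.2) with $l=I$ gives
$$
\sum_{F_\beta\ne0}\frac{\|F_\beta\|^2}{\beta(P)+r\beta(S)}=0
$$
for small $r$, hence identically as a rational function. Its coefficient of $1/r$ at infinity yields
$$
(\eta,\Theta\eta)=0,\qquad\Theta=D_E^*D_S^+D_E,
$$
where $D_S^+$ inverts $D_S$ on its range and vanishes on its kernel. Using (A.2) with general $l$, we obtain the same identity for $\operatorname{Ad}_l^{-1}\eta$. It holds for $l$ near $I$, and then for all $l\in L$ by analyticity.

Decompose $\mathfrak k_{\mathbb C}$ orthogonally into irreducible $\mathfrak s$-modules. Each is preserved by $\Theta$. On a module with weights $d,d-2,\dots,-d$, the operator $D_ED_E^*$ acts on the weight $\mu$ by
$$
c_\mu=\tfrac14(d+\mu)(d-\mu+2).
$$
Since $c_\mu-c_{-\mu}=\mu$, the trace of $\Theta$ on this module is
$$
\sum_{\mu\ne0}\frac{c_\mu}{\mu}=\#\{\mu>0\},
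$$
which is positive for $d\ge1$. By Schur's lemma, the average of $\Theta$ over $L$ is a positive scalar on every nontrivial summand, and it is zero on the trivial ones. Its quadratic form vanishes at $\eta$. Hence $\eta$ commutes with $\mathfrak s$.

*Step 4: the ideal.* Let $\mathfrak c$ be the centralizer of $\mathfrak g$ in $\mathfrak k_{\mathbb C}$. Step 3 shows that $\mathfrak s\subset\mathfrak c$, and that $E\in\mathfrak c$ at every interior point of $M_\alpha$. Differentiating along the curves of Step 1 gives $D_E\mathfrak z_{\mathbb C}\subset\mathfrak c$.

Since $S$ commutes with $\mathfrak g$, every eigenspace of $D_S$ with nonzero eigenvalue lies in $\mathfrak m_{\mathbb C}$. These eigenspaces are $D_P$-invariant, so they lie in $\mathfrak z_{\mathbb C}$. Applying $D_E$ to a lowest weight vector, we see that each nontrivial irreducible $\mathfrak s$-submodule of $\mathfrak k_{\mathbb C}$ meets $\mathfrak c$ nontrivially. It is therefore contained in $\mathfrak c$.

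The subalgebra generated by these submodules is normalized by them and by the centralizer of $\mathfrak s$. So it is an ideal of $\mathfrak k_{\mathbb C}$. It lies in $\mathfrak c$ and contains the nonabelian algebra $\mathfrak s$. It therefore contains a simple ideal of $\mathfrak k$, and this ideal commutes with $\mathfrak g$. ∎
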